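# How sparse can the coarse grid matrices be? Algebraic multigrid for inconsistent systems with two or three unknowns per equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In algebraic multigrid for a least squares problem with an $m\times n$ matrix $A$, each coarse grid matrix is the product of $A$ with an interpolation. We ask how many nonzero entries these products must contain when the interpolations are chosen in the best possible way. We consider cycles of Gauss-Seidel type, possibly random but independent of the data. Entries are counted each time they are used, and the setup is not counted. If every row of $A$ has at most two nonzeros, then $O(m\log n)$ entries suffice, on average, to halve the expected squared residual, whatever the coefficients. This order is sharp, and for incidence matrices it is reached with $0/1$ interpolations. With three nonzeros per row and nine per column, the worst case has order $n\min\{n,\kappa^2\}$, where $\kappa$ is the condition number. It occurs for matrices whose consistent systems are solved by a single Kaczmarz sweep.

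**MS Classification:** 65F10, 65F20, 65F50, 65N55

**Key words and phrases:** algebraic multigrid, inconsistent least squares problems, correction step, coarse grid sparsity, heat kernel, expander graph.

## 1 Introduction

The theory of Algebraic Multigrid (AMG) of Brandt [4] and Ruge and Stüben [17] is centred on symmetric M-matrices. In [16], Popa began its extension to general least squares problems
$$\|Ax-b\|=\min! \tag{1}$$
We recall his correction step. Let $b_A$ be the orthogonal projection of $b$ onto the range $R(A)$. For an approximation $x$, let $d=b-Ax$ be the defect and $r=Ax-b_A$ the residual. Given an $n\times p$ interpolation $I_p^n$, one sets
$$A_p=AI_p^n,\qquad \bar x=x+I_p^nA_p^+d. \tag{2}$$
This step fixes every solution of (1), and it removes from $r$ its orthogonal projection onto $R(A_p)$. The report [16] proposes two interpolations, the first of which aggregates pixels, and closes by observing that the choice affects the sparsity of $A_p$.

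This suggests the following question. *If the interpolations may be chosen freely, on any number of levels, how many nonzeros do the matrices $A_p$ need for the residual to be reduced by a fixed factor?* For the cycles and the measure of work defined in section 2, we obtain these answers.

1. With at most two nonzeros per row, work $O(m\log n)$ suffices, independently of the coefficients and the rank (theorem 2). The order is attained (theorem 4).
2. For incidence matrices of graphs, aggregation alone achieves this order (theorem 3).
3. With at most three nonzeros per row and nine per column, the worst case has order $n\min\{n,\kappa^2\}$ (theorem 5). For such matrices no choice of coarse spaces gains more than a constant factor over the better of fine grid relaxation and a dense orthogonal basis.

Let us compare these statements with earlier work. The estimates in [4, 17] do not provide, for arbitrary M-matrices, both a uniform multilevel rate and a bound on the fill. Napov and Notay [14] guarantee the rate for diagonally dominant M-matrices, but not the complexity. Southworth et al. [19] build least squares hierarchies from the products in (2), whose rows can fill in from level to level.

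For graph Laplacians, Henzinger et al. [9] show that a nearly linear number of corrections along cuts is enough. One such correction may involve order $m$ entries, and their fast implementation uses batching and sparsification. The Laplacian solvers in [10, 12] are nearly linear even with their setup included, and we do not improve on their running times. They use sparsified matrices and so abandon the relation $A_p=AI_p^n$. Kyng and Zhang [13] show by reductions that slight generalizations of Laplacian systems are as hard as general systems. Our lower bound concerns a restricted class of methods, but it is unconditional. We know of no published nearly linear bound for the total fill in (2) on arbitrary graphs, and of no published quadratic lower bound valid for all interpolations.

Section 2 defines the work and relates it to an approximation property. Section 3 treats two unknowns per equation, together with M-matrices and connection Laplacians. Section 4 deals with aggregation, and section 5 with three unknowns per equation.

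## 2 The work of a cycle - definition and general results

Throughout, $A$ is real, has no zero row or column, and $n\ge2$. We write $B=A^TA$, $A^j$ for the $j$-th column, $N(A)$ for the null space, and $\operatorname{nnz}$ for the number of nonzero entries. The canonical basis vectors are $g_j$. The number $\kappa$ is the ratio of the largest to the smallest nonzero singular value of $A$. Logarithms are natural.

For $v\in\mathbb R^n$ with $Av\ne0$, let $P_v$ be the orthogonal projection onto the line through $Av$. The **elementary correction** along $v$ is
$$\bar x=x+\omega\frac{\langle d,Av\rangle}{\|Av\|^2}\,v,\qquad \bar r=(I-\omega P_v)r. \tag{3}$$
For $\omega=1$ this is (2) with $p=1$. Letting $v$ run through the columns of $I_p^n$ gives a Gauss-Seidel sweep for the coarse normal equations. On the defect, this sweep is the column step of the Kaczmarz Extended (KE) algorithm [15], applied to $A_p$.

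We attach two costs to (3):
$$c_0(v)=\operatorname{nnz}(Av),\qquad c_1(v)=\sum_{j:\,v_j\ne0}\operatorname{nnz}(A^j). \tag{4}$$
Thus $1\le c_0\le c_1$. The first counts only the entries in a column of the coarse matrix. The second bounds, up to a constant factor, all the operations needed to form $Av$ and to update $x$ and $d$.

**Definition 1** *A **cycle** is a finite sequence of corrections (3) with $0<\omega\le1$. It may be fixed or random, and it may depend on $A$, but not on $b$ or $x$. Its **$c_i$-work** is the expected sum of the costs $c_i(v)$ of its steps. It is a **halving cycle** if*
$$\mathbb E\|\bar r\|^2\le\tfrac12\|r\|^2\qquad\forall r\in R(A), \tag{5}$$
*where $\bar r$ is the residual at its end. We denote by $W_i(A)$ the infimum of the $c_i$-work of the halving cycles.*

Every variational V- or W-cycle with Gauss-Seidel relaxation is a cycle in this sense, the vectors $v$ being the columns of the interpolations from each level to the finest one (see [6]). An exact coarse solve is also included, by choosing the vectors $Av$ orthogonal. We do not require the levels to be nested. Krylov acceleration and non-Galerkin coarse matrices are outside the definition.

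**Definition 2** *A finite measure $\pi$ on $\{v:Av\neq0\}$ has the **approximation property** (AP) if*
$$\int\|P_vr\|^2\,d\pi(v)\ge\|r\|^2\qquad\forall r\in R(A). \tag{6}$$
*Its costs are $\Lambda_i(\pi)=\int c_i\,d\pi$, $i=0,1$.*

The next statement is the usual analysis of random and greedy subspace corrections (cf. [7]), with the costs included.

**Proposition 1** *Let $\pi$ have the AP, let $i\in\{0,1\}$ and $\Lambda=\Lambda_i(\pi)$.*

*(a) There is a random halving cycle with $c_i$-work $\Lambda\log2$.*

*(b) For $0<\eta<1$ there is a fixed cycle with $c_i$-work at most $\Lambda(1+\log(n/\eta^2))$ such that $\|\bar r\|\le\eta\|r\|$ for all $r\in R(A)$.*

*Both use $\omega=1$, and their vectors can be taken from any set that carries $\pi$.*

**Proof.** (a) The total mass $\tau$ of $\pi$ is at least $1$. By (6), a correction drawn from $\pi/\tau$ multiplies the expected squared residual by at most $1-1/\tau$. We perform a Poisson number of independent corrections, with mean $\tau\log2$. The resulting factor is at most $e^{-\log2}$, and the work is $\Lambda\log2$.

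(b) Let the columns of $Z$ be the current images of an orthonormal basis of $R(A)$. Initially the Frobenius norm satisfies $\|Z\|_F^2\le n$. By (6),
$$\int\Big(\|P_vZ\|_F^2-\frac{c_i(v)}{\Lambda}\|Z\|_F^2\Big)d\pi(v)\ge0 .$$
Choose $v$ for which the integrand is nonnegative. If $Z\ne0$, then $c_i(v)\le\Lambda$, and the correction multiplies $\|Z\|_F^2$ by at most $e^{-c_i(v)/\Lambda}$. We repeat this until $\|Z\|_F\le\eta$, which happens because $c_i\ge1$. The work before the last step is at most $\Lambda\log(n/\eta^2)$. ∎

The converse rests on an inequality known as Gao's union bound for projections [5]. We prove the form that we need.

**Proposition 2** *(a) A halving cycle with finite $c_i$-work $w$ yields a measure with the AP and $\Lambda_i=8w$.*

*(b) Suppose that $A$ has full column rank and that every vector used by a halving cycle satisfies*
$$\|v\|^2\le K\operatorname{nnz}(Av)\,\|Av\|^2. \tag{7}$$
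*Then the $c_0$-work of the cycle is at least $\operatorname{tr}(B^{-1})/(8K)$.*

**Proof.** (a) Write $r_j=(I-\omega_jP_j)r_{j-1}$, with $r_0=r$, and put $\Delta=\|r\|^2-\|\bar r\|^2$. Then
$$\Delta=\sum_j\omega_j(2-\omega_j)\|P_jr_{j-1}\|^2\ge\sum_j\omega_j^2\|P_jr_{j-1}\|^2,$$
and therefore
$$\Delta\le2\langle r,r-\bar r\rangle=2\sum_j\omega_j\langle P_jr,P_jr_{j-1}\rangle\le2\Delta^{1/2}\Big(\sum_j\|P_jr\|^2\Big)^{1/2}.$$
Hence $\Delta\le4\sum_j\|P_jr\|^2$, and (5) gives $\|r\|^2\le8\,\mathbb E\sum_j\|P_jr\|^2$. We take for $\pi$ eight times the expected counting measure of the vectors used.

(b) The vectors $u_k=AB^{-1}g_k$ satisfy $\langle u_k,Av\rangle=v_k$ and $\sum_k\|u_k\|^2=\operatorname{tr}(B^{-1})$. Summing (6) over them, for the measure from (a), gives
$$\operatorname{tr}(B^{-1})\le\int\frac{\|v\|^2}{\|Av\|^2}\,d\pi\le K\Lambda_0(\pi)=8Kw .\qquad∎$$

Thus $W_i(A)$ equals the least cost of a measure with the AP, up to absolute constants.

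**Remark 1** Two measures are always available. The first puts mass $\kappa^2$ on each $g_j$. It has the AP because $\sum_j\|P_{g_j}r\|^2\ge\|A^Tr\|^2/\|A\|^2\ge\kappa^{-2}\|r\|^2$. The second puts unit mass on vectors whose images form an orthogonal basis of $R(A)$. Consequently
$$W_0(A)\le W_1(A)\le\operatorname{nnz}(A)\min\{n,\kappa^2\}. \tag{8}$$

**Remark 2** Assumption 2 of [16] asks that a correction leave the component of $x$ in $N(A)$ unchanged. It can be enforced by projecting each $v$ orthogonally onto $R(A^T)$, which does not alter $Av$. Hence it has no effect on $W_0$, although it may increase $c_1$.

## 3 Nearly linear work for systems with two unknowns per equation

We first treat a block form. Let $n=q\nu$ and write $v=(v_1,\dots,v_\nu)$ with $v_i\in\mathbb R^q$. The Euclidean norm of a block is denoted by $|\cdot|$. Suppose that
$$\|Av\|^2=\sum_{e=(i,j)}w_e\,|v_i-U_ev_j|^2+\sum_i\langle G_iv_i,v_i\rangle. \tag{9}$$
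Here $e$ runs over the edges of a multigraph without loops, $w_e>0$, the $U_e$ are orthogonal, and the $G_i$ are symmetric positive semidefinite. In other words, $B$ is a connection Laplacian with a nonnegative potential.

**Theorem 1** *If (9) holds, there is a measure $\pi$ with the AP and*
$$\Lambda_1(\pi)\le4q\operatorname{nnz}(A)\,(1+4\log\nu). \tag{10}$$

The interpolation vectors will be layers of heat kernels. The idea of controlling a heat kernel representation by entropy comes from the work of Gurel-Gurevich, Nachmias and Sachdeva on electrical flows [8]. Dyadic truncation is a classical tool for Sobolev inequalities [1]. We take as the mass of a vertex the cost of touching it, and this makes the bound independent of the weights $w_e$.

**Proof.** Let $\mu_i$ be the number of nonzeros in the $i$-th block of columns of $A$, so that $\sum_i\mu_i=\operatorname{nnz}(A)$. Let $M$ denote multiplication by $\mu_i$ at vertex $i$, for scalar or block vectors. Let $L$ be the scalar Laplacian with weights $w_e$.

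For a vertex $a$ and a canonical vector $\xi\in\mathbb R^q$, put
$$f(t)=e^{-tM^{-1}B}M^{-1}(g_a\otimes\xi),\qquad \rho(t)=e^{-tM^{-1}L}M^{-1}g_a. \tag{11}$$
Then $\sum_i\mu_i\rho_i=1$. For $t>0$, $\rho$ is positive on the connected component of $a$. Both $f$ and $\rho$ vanish outside this component, and the vertex and edge sums involving them are restricted to it.

**Step 1.** Let $r=Az$ and $S=M^{-1/2}BM^{-1/2}$. From (11),
$$\mu_a^{1/2}\langle r,Af(t)\rangle=\langle e^{-tS}SM^{1/2}z,\;g_a\otimes\xi\rangle .$$
We square, sum and integrate. The spectral theorem gives
$$2\sum_{a,\xi}\mu_a\int_0^\infty\langle r,Af(t)\rangle^2dt=2\int_0^\infty\|e^{-tS}SM^{1/2}z\|^2dt=\langle Bz,z\rangle=\|r\|^2. \tag{12}$$

**Step 2.** For small $\tau>0$, each block of $I-\tau M^{-1}B$ has norm at most the corresponding entry of $I-\tau M^{-1}L$. Off the diagonal this is the triangle inequality. A diagonal block equals $(1-\tau L_{ii}/\mu_i)I-\tau G_i/\mu_i$, which lies between $0$ and $(1-\tau L_{ii}/\mu_i)I$.

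Taking $k$-th powers with $\tau=t/k$ and letting $k\to\infty$, we obtain the standard domination $|f_i|\le\rho_i$. Thus $h_i=f_i/\rho_i$ satisfies $|h_i|\le1$. Define
$$D_1=\sum_ew_e(\rho_i-\rho_j)(\log\rho_i-\log\rho_j),$$
$$D_2=\sum_ew_e(\rho_i+\rho_j)|h_i-U_eh_j|^2+2\sum_i\rho_i\langle G_ih_i,h_i\rangle .$$
We claim that
$$\int_0^\infty D_1\,dt\le\log\frac{\operatorname{nnz}(A)}{\mu_a},\qquad \int_0^\infty D_2\,dt\le1. \tag{13}$$
The function $\sum_i\mu_i\rho_i\log\rho_i$ has derivative $-D_1$. It tends to $-\log\mu_a$ as $t\to0$, and by Jensen's inequality it is at least $-\log\operatorname{nnz}(A)$. This proves the first estimate.

The function $\sum_i\mu_i|f_i|^2/\rho_i$ takes values in $[0,1]$. Its derivative is $-2\langle Bf,h\rangle+\langle L\rho,(|h_i|^2)_i\rangle$. On each edge we use, with $\alpha=h_i$ and $\beta=U_eh_j$, the identity
$$2\langle\rho_i\alpha-\rho_j\beta,\alpha-\beta\rangle-(\rho_i-\rho_j)(|\alpha|^2-|\beta|^2)=(\rho_i+\rho_j)|\alpha-\beta|^2 .$$
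It shows that the derivative is $-D_2$, and the second estimate follows.

**Step 3.** For $k\in\mathbb Z$ and $s\geq0$, let $\varphi_k(s)$ be the length of $[0,s]\cap[2^k,2^{k+1}]$. Put
$$v_i^k=\varphi_k(\rho_i)h_i,\qquad \sigma_k=\sum_{i:\,\rho_i>2^k}\mu_i ,$$
with $v^k=0$ outside the component of $a$. Since $\sum_k\varphi_k(s)=s$ and $\sum_{2^k<s}2^k\le2s$, we have
$$f=\sum_kv^k,\qquad c_1(v^k)\le\sigma_k,\qquad \sum_k2^k\sigma_k\le2. \tag{14}$$
For $0<s\le s'$ we also have
$$\sum_k2^{-k}\varphi_k(s)^2\le s,\qquad \sum_k2^{-k}\big(\varphi_k(s')-\varphi_k(s)\big)^2\le2(s'-s)\log\frac{s'}s. \tag{15}$$
The first inequality follows from $\varphi_k\le2^k$. For the second, we bound one factor of the square by $s'-s$ and use $2^{-k}\le2/u$ for $u\in[2^k,2^{k+1}]$.

Because $|h_i|\le1$ at every vertex, each edge satisfies
$$|v_i^k-U_ev_j^k|\le|\varphi_k(\rho_i)-\varphi_k(\rho_j)|+\varphi_k(\min\{\rho_i,\rho_j\})\,|h_i-U_eh_j| .$$
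We square this, apply $(y+y')^2\le2y^2+2y'^2$, and use (9) and (15). The result is
$$\sum_k2^{-k}\|Av^k\|^2\le4D_1+D_2. \tag{16}$$

**Step 4.** From now on we omit the indices with $Av^k=0$. For the others, $\sigma_k\ge1$. By (14) and the Cauchy-Schwarz inequality,
$$\langle r,Af\rangle^2\le2\sum_k\frac{\|Av^k\|^2}{2^k\sigma_k}\,\|P_{v^k}r\|^2. \tag{17}$$
Let $\pi$ be the measure which gives the vector $v^k=v^k(a,\xi,t)$ the weight
$$4\mu_a\frac{\|Av^k\|^2}{2^k\sigma_k}\,dt ,$$
summed over $a,\xi,k$ and integrated over $t>0$. Then (12) and (17) give (6). By (14), (16) and (13),
$$\Lambda_1(\pi)\le4q\sum_a\mu_a\Big(1+4\log\frac{\operatorname{nnz}(A)}{\mu_a}\Big).$$
The probability vector $(\mu_a/\operatorname{nnz}(A))_a$ has entropy at most $\log\nu$, which yields (10). Finally, $\pi$ is finite because $c_1\ge1$. ∎

We can now prove the main result of this section.

**Theorem 2** *Suppose that every row of $A$ has at most two nonzeros, or that $A^TA$ has nonpositive off-diagonal entries. Then*
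$$W_0(A)\le W_1(A)\le3\operatorname{nnz}(A)\,(1+4\log n). \tag{18}$$
*Moreover, there is a fixed cycle with $c_1$-work $O(\operatorname{nnz}(A)\log^2n)$ such that $\|\bar r\|\le\|r\|/n$ for all $r\in R(A)$. The implied constant is absolute.*

**Proof.** We use a known scaling argument (see [3]). In the first case, replace the entries of $A$ by their moduli and then change one sign in each row with two nonzeros. Let $C$ be the Gram matrix of the columns of the resulting matrix. In the second case, let $C=B$. In both cases $C$ is positive semidefinite, $C_{ii}=B_{ii}$, and $C_{ij}\le-|B_{ij}|$ for $i\ne j$.

By the Perron-Frobenius theorem, each irreducible block of $C$ has a positive eigenvector for its smallest eigenvalue. Hence there is a positive vector $z$ with $Cz\ge0$, and so
$$B_{ii}z_i\ge\sum_{j\ne i}|B_{ij}|z_j .$$
Thus $\operatorname{diag}(z)B\operatorname{diag}(z)$ is diagonally dominant. Scaling the columns of $A$, and inversely the entries of $v$, changes neither the projections nor the costs. We may therefore assume that $B$ is diagonally dominant.

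Then (9) holds with $q=1$, one edge for each pair $i<j$ with $B_{ij}\neq0$, and
$$w_e=|B_{ij}|,\qquad U_e=-\operatorname{sign}B_{ij},\qquad G_i=B_{ii}-\sum_{j\ne i}|B_{ij}| .$$
We apply theorem 1 and proposition 1, using $4\log2<3$ and $\eta=1/n$. ∎

**Remark 3** Repeating the fixed cycle reduces the residual by any factor $\eta\le1/n$ in $O(\operatorname{nnz}(A)\log n\log(1/\eta))$ operations, for every right hand side. The coarse spaces need not be nested, and we make no claim that their setup is nearly linear.

## 4 Aggregation for incidence matrices

The first interpolation in [16] has as its columns the indicator vectors $\mathbf 1_S$ of sets of pixels. We call a cycle an **aggregation cycle** if all its vectors are of this form. The sets may have any size and may overlap.

**Theorem 3** *Suppose that every row of $A$ has the form $(g_i-g_j)^T$ with $i\ne j$. Then there is a measure with the AP, carried by indicator vectors, such that $\Lambda_0(\pi)\le2m\log n$. In particular, there is a halving aggregation cycle with $c_0$-work at most $(2\log2)\,m\log n$.*

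**Proof.** We use the proof of theorem 1 with $q=1$, $w_e=U_e=1$ and $G_i=0$. Now $f=\rho$, and $\mu_i$ is the degree of vertex $i$. For $s>0$ let $S(s)=\{i:\rho_i>s\}$ and
$$\ell(s)=\operatorname{nnz}(A\mathbf 1_{S(s)})=\|A\mathbf 1_{S(s)}\|^2 .$$
Then $\rho=\int_0^\infty\mathbf 1_{S(s)}ds$ and $\int_0^\infty\ell(s)\,ds=\|A\rho\|_1$. The Cauchy-Schwarz inequality gives
$$\langle r,A\rho\rangle^2\le\|A\rho\|_1\int_{\ell(s)>0}\|P_{\mathbf 1_{S(s)}}r\|^2ds .$$
Whenever $\ell(s)>0$, we give $\mathbf 1_{S(s)}$ the weight $2\mu_a\|A\rho\|_1\,ds\,dt$. By (12) this measure satisfies (6), and
$$\Lambda_0(\pi)=2\sum_a\mu_a\int_0^\infty\|A\rho\|_1^2\,dt .$$
We estimate the integrand as in [8]. The logarithmic mean is at most the arithmetic mean, and $\sum_e(\rho_i+\rho_j)=1$. Therefore
$$\|A\rho\|_1^2\le\Big(\sum_e\frac{\rho_i+\rho_j}2\Big)\Big(\sum_e\frac{2(\rho_i-\rho_j)^2}{\rho_i+\rho_j}\Big)\le\frac{D_1}2 .$$
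By (13), $\Lambda_0(\pi)\le\sum_a\mu_a\log(2m/\mu_a)\le2m\log n$. Proposition 1 completes the proof. ∎

**Remark 4** Here $c_0$ also measures the arithmetic, once the vectors $A\mathbf 1_S$ are available. It is enough to update the defect. At the end, $x$ is recovered from $Ax=b-d$ along a spanning forest.

### 4.1 An example attaining the logarithm

Take an $N\times N$ image, $N\ge2$, extended by zero. Let $A$ form the differences of horizontally and vertically adjacent pixels. Then $n=N^2$ and $m=2N(N+1)$.

**Theorem 4** *For this matrix, $W_0(A)\ge m\log n/(4\pi^2)$.*

**Proof.** Let $R_i$ and $C_j$ be the total variations of $v$ along row $i$ and column $j$ of the extended image. Then $|v_{ij}|\le\frac12\min\{R_i,C_j\}$, and we get the classical estimate
$$\|v\|^2\le\frac14\sum_iR_i\sum_jC_j\le\frac1{16}\|Av\|_1^2\le\frac1{16}\operatorname{nnz}(Av)\|Av\|^2 .$$
So (7) holds for all $v$ with $K=1/16$. The eigenvalues of $B$ are
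$$4\sin^2\frac{\pi j}{2(N+1)}+4\sin^2\frac{\pi k}{2(N+1)}\le\frac{\pi^2(j^2+k^2)}{(N+1)^2},\qquad1\le j,k\le N .$$
Grouping them by $l=\max\{j,k\}$, we obtain
$$\operatorname{tr}(B^{-1})\ge\frac{(N+1)^2}{\pi^2}\sum_{l=1}^N\frac{2l-1}{2l^2}\ge\frac{m\log n}{8\pi^2}.$$
The assertion follows from proposition 2(b). ∎

Adding one unknown for the exterior of the image turns $A$ into an incidence matrix with the same range. Since $W_0$ depends only on the range, the order $m\log n$ is sharp both in (18) and in theorem 3. This does not conflict with the linear cost of geometric multigrid, which compresses the coarse equations. The matrices in (2) keep all $m$ rows.

### 4.2 An example in which aggregation fails

Let $A$ consist of the $n+1$ first differences of a vector extended by zero, followed by the rows of $n^{-1}I$. For nonempty $S$ we have $\|A\mathbf 1_S\|^2\ge2$ and $\operatorname{nnz}(A\mathbf 1_S)\ge|S|$. Thus (7) holds for indicator vectors with $K=1/2$.

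The smallest eigenvalue of $B$ is at most $(\pi^2+1)/n^2$. By proposition 2(b), every halving aggregation cycle has $c_0$-work at least $n^2/44$. Theorem 2, on the other hand, gives $W_1(A)=O(n\log n)$. So the layers used in section 3 cannot in general be replaced by indicator vectors.

## 5 Quadratic work for systems with three unknowns per equation

### 5.1 The construction

We need a sparse matrix with a large null space which is bounded below on sparse vectors. Step 1 below is the standard construction behind expander codes [18], and step 2 is the argument of Berinde et al. [2]. Null spaces of this kind were used in [11] for lower bounds on preconditioned sparse regression. We put $\delta=10^{-6}$ and make no attempt to optimize constants.

**Proposition 3** *For every positive multiple $N$ of $16$ there is a $0/1$ matrix $H$ with $8N$ rows and $n$ columns, where $8N+N/4\le n\le9N$, which has between one and three ones in each row, at most eight in each column, and satisfies*
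$$\|v\|_1\le100\,\|Hv\|_1\qquad\text{whenever }\operatorname{nnz}(v)\le\delta N. \tag{19}$$

**Proof. Step 1.** Divide $N/2$ rows into eight groups of equal size. In each of $N$ columns, place a one in a uniformly random row of each group, all choices being independent.

Fix $s\le\delta N$ columns and reveal their $8s$ ones successively. Each falls in an already occupied row with conditional probability at most $16s/N$. If these columns meet fewer than $6s$ rows, this happens at least $2s$ times. The probability that some set of $s$ columns meets fewer than $6s$ rows is therefore at most
$$\binom Ns\binom{8s}{2s}\Big(\frac{16s}N\Big)^{2s}\le\Big(\frac{4096\,e^3s}{N}\Big)^s\le10^{-s}.$$
These bounds have sum less than $1$. So there is a choice for which any $s\le\delta N$ columns meet at least $6s$ rows.

Delete the zero rows, and split each row into as few rows as possible with at most $32$ ones each. This preserves the expansion. The resulting matrix has $8N$ ones and $N'\le N/2+8N/32=3N/4$ rows.

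**Step 2.** Let $F$ be obtained from this matrix by assigning arbitrary signs to its ones. Let $\operatorname{nnz}(z)\le\delta N$, and order the support of $z$ by decreasing $|z_j|$. Call a nonzero in one of these columns a repeat if its row also meets an earlier column.

The first $s$ columns contain at most $2s$ repeats. By summation by parts, the sum of $|z_j|$ over all repeats is at most $2\|z\|_1$. In each row, $|(Fz)_i|$ is at least the modulus of the first term minus the moduli of the repeats. Hence
$$\|Fz\|_1\ge8\|z\|_1-2\cdot2\|z\|_1=4\|z\|_1. \tag{20}$$

**Step 3.** Replace a row with ones in positions $j_1,\dots,j_k$ by the $k$ rows
$$t_{l-1}+z_{j_l}+t_l,\qquad l=1,\dots,k, \tag{21}$$
where $t_0=t_k=0$ and $t_1,\dots,t_{k-1}$ are new unknowns. This defines $H$, acting on $v=(z,t)$. It has $8N$ rows, $9N-N'$ columns, and the required sparsity.

The alternating sum of the rows (21) is $\sum_l(-1)^lz_{j_l}$. With these signs in $F$ we have $\|Fz\|_1\le\|Hv\|_1$. If $\operatorname{nnz}(v)\le\delta N$, then (20) gives $\|z\|_1\le\|Hv\|_1/4$.

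By (21), each $|t_l|$ is at most the sum of the moduli of the entries of $z$ and of $Hv$ that belong to its chain. A chain has at most $31$ new unknowns, and each $z_j$ belongs to eight chains. Thus
$$\|t\|_1\le31\,(8\|z\|_1+\|Hv\|_1)\le93\,\|Hv\|_1 ,$$
and (19) follows. ∎

For $0<\varepsilon\le1$ we consider the matrix of the Tikhonov regularized problem,
$$A=\begin{bmatrix}H\\ \varepsilon I\end{bmatrix}. \tag{22}$$
It has $m\le2n$ rows, at most three nonzeros per row and at most nine per column. We have $\dim N(H)\ge N/4$ and $1\le\|H\|^2\le3\cdot8$. The smallest singular value of $A$ is therefore $\varepsilon$, and
$$1/\varepsilon\le\kappa\le5/\varepsilon. \tag{23}$$

### 5.2 The lower bounds

**Theorem 5** *There is an absolute constant $c>0$ such that all the matrices (22) satisfy*
$$c\,n\min\{n,\kappa^2\}\le W_0(A)\le W_1(A)\le9\,n\min\{n,\kappa^2\}. \tag{24}$$
*The upper bound holds for every matrix with at most nine nonzeros per column. Every consistent system with the matrix (22) is solved exactly by one Kaczmarz sweep in the displayed order of the rows.*

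**Proof.** The upper bound is (8). For the lower bound we verify (7) for all $v$. If $\operatorname{nnz}(v)\le\delta N$, then (19) gives
$$\|v\|^2\le10^4\|Hv\|_1^2\le10^4\operatorname{nnz}(Av)\|Av\|^2 . \tag{25}$$
Otherwise $\operatorname{nnz}(Av)>\delta N$, and
$$\|v\|^2\le\varepsilon^{-2}\|Av\|^2\le\frac{\operatorname{nnz}(Av)}{\delta N\varepsilon^2}\|Av\|^2 .$$
So (7) holds with $K=\max\{10^4,(\delta N\varepsilon^2)^{-1}\}$. The matrix $B=H^TH+\varepsilon^2I$ has the eigenvalue $\varepsilon^2$ with multiplicity at least $N/4$. Proposition 2(b) yields
$$W_0(A)\ge\frac{N}{32K\varepsilon^2}=\frac N{32}\min\{10^{-4}\varepsilon^{-2},\,\delta N\}.$$
Together with (23) and $n\le9N$, this proves (24).

Finally, if $b=Ax^*$, the last $n$ projections of a Kaczmarz sweep successively set $x_j=x_j^*$ for $j=1,\dots,n$. ∎

**Remark 5** For (22), the whole difficulty lies in removing the inconsistent part of $b$. Suppose that the column step of KE, which starts from $y=b$, is replaced by an arbitrary cycle. Then $b-y=A\tilde x$, where $\tilde x$ is the iterate of that cycle started from $0$. The Kaczmarz step of KE, with right hand side $b-y$, returns exactly $\tilde x$. Hence the lower bound in (24) applies to these multilevel versions of KE as well.

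Theorem 5 counts the entries of the matrices $A_p$. A nested hierarchy may instead be applied in factored form, and one may also use over-relaxation. The next result covers these possibilities. It allows a coarse problem of size proportional to $n$ to be solved at no cost.

**Theorem 6** *Let $A$ be given by (22), and let $V\subset\mathbb R^n$ be a subspace with $\dim V<N/4$. Consider any finite sequence consisting of*

*(i) corrections (2), or (3) with $0\le\omega\le2$, whose interpolation vectors lie in $V$, and*

*(ii) $T$ corrections (3) with $0\le\omega\le2$ and $\operatorname{nnz}(v)\le\delta N$,*

*in any order. There is a unit vector $r\in R(A)$, depending only on $A$ and $V$, for which*
$$\|\bar r\|\ge1-200\,T\varepsilon\sqrt m. \tag{26}$$

**Proof.** Since $\dim N(H)>\dim V$, there is a unit vector $z\in N(H)$ orthogonal to $V$. Put $r=Az/\varepsilon=(0,z)$. Then $\langle r,Av\rangle=\varepsilon\langle z,v\rangle$ for every $v$. So the steps of type (i) fix $r$. For a step of type (ii), (25) gives
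$$\|P_vr\|\le\frac{\varepsilon\|v\|}{\|Av\|}\le100\,\varepsilon\sqrt m .$$
Let $E_1,\dots,E_k$ be the residual maps of all the steps. Each has norm at most $1$, and
$$r-E_k\cdots E_1r=\sum_jE_k\cdots E_{j+1}(r-E_jr).$$
Only the $T$ terms of type (ii) can be nonzero, and each has norm at most $200\,\varepsilon\sqrt m$. This proves (26). ∎

**Remark 6** Consider a nested hierarchy with at least three coarsenings, each reducing the number of unknowns by a factor of at least four, as in section 5.1 of [16]. Suppose that every column of the first two interpolations has at most $s$ nonzeros, and that the relaxation consists of steps (3) with $0\le\omega\le2$.

The third coarse level has at most $n/64<N/4$ unknowns. We take its interpolated space for $V$, so that the corrections on this and all coarser levels are of type (i). The vectors on the three finest levels have at most $s^2$ nonzeros. If $s\le\sqrt{\delta N}$, then (26) shows that halving the squared residual requires at least a constant times $1/(\varepsilon\sqrt m)$ elementary corrections on these levels, even with an exact solve on the third coarse level. For $\varepsilon=n^{-3}$ this is of order $n^{5/2}$. Thus such a hierarchy can be efficient for the matrices (22) only if some interpolation column has at least a constant times $\sqrt n$ nonzeros.
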